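\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{statement}{Statement}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On LP-autarkies by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shekhovtsov and Hlav\'a\v{c} that Kovtun's auxiliary submodular problems produce strong LP-autarkies, and therefore never remove a label used by an optimal solution of the LP relaxation. The original proof and its later shortening both rest on the theorem that the relaxation is tight for submodular energies. Our proof needs neither that theorem, nor LP duality, nor any rounding. A rational relaxed labeling is an ordinary labeling of a larger problem in which all copies of a node are symmetric. The lowest minimizer of the enlarged auxiliary problem is unique, so it cannot distinguish the copies. Kovtun's one-line inequality then applies to the larger problem, where it is exactly the LP-autarky inequality, strictness included. The same proof covers terms of any arity and arbitrary finite lattices of labels. We also give a short argument for the companion result on the expansion move.
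\end{abstract}

\noindent{\bf Keywords:} energy minimization, partial optimality, autarky, LP relaxation, submodularity, symmetry.

\section{Introduction}

\subsection{Energy Minimization}
Let $(\V,\E)$ be a finite graph and let $\C=\V\cup\E$. Each node $s$ has an ordered set of labels $\Lab_s=\{0,\dots,L\}$, and a \emph{labeling} $x$ selects one label $x_s$ in every node. For an edge $st$ we write $\Lab_{st}=\Lab_s\times\Lab_t$ and $x_{st}=(x_s,x_t)$. The task is to minimize the \emph{energy}
\begin{equation}\label{energy}
f(x)=\sum_{c\in\C}f_c(x_c),
\end{equation}
given by its \emph{terms} $f_c\colon\Lab_c\to\mathbb{R}$. An additive constant would cancel everywhere below, so we omit it. The order $\le$, the minimum $\wedge$ and the maximum $\vee$ are taken component-wise.

\subsection{Autarkies}
We call a labeling $y$ a \emph{weak autarky} for $f$ if
\begin{equation}\label{autarky}
f(x\vee y)\le f(x)\quad\text{for all }x,
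\end{equation}
and a \emph{strong autarky} if, in addition, the inequality is strict whenever $x\vee y\ne x$. In the notation of~\cite{SH} this is the one-sided autarky $(x^{\min},L)$ with $x^{\min}=y$. A strong autarky forces $x\ge y$ for every minimizer $x$. It thus gives a \emph{domain constraint}: the labels $i<y_s$ can be removed from $\Lab_s$.

\subsection{Submodular Problems}
A function $g$ is \emph{submodular} if
\begin{equation}\label{submodular}
g(x\vee x')+g(x\wedge x')\le g(x)+g(x')\quad\text{for all }x,x'.
\end{equation}
An energy whose terms are submodular is submodular. Unary terms always are, because the labels form a chain. If $x$ and $x'$ minimize $g$, then~\eqref{submodular} shows that $x\wedge x'$ does too. Hence $g$ has a \emph{lowest minimizer}, which lies below all its other minimizers.

\section{Approach by Kovtun}
This section recalls the methods of~\cite{Kovtun03,Kovtun04}, following their description in~\cite{SH}. We first give a name to what they compute.

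\begin{definition}\label{def:cert}
Let $f=g+h$ term by term, and let $y$ be a labeling. The pair $(g,y)$ is a \emph{weak certificate} for $f$ if
\begin{itemize}
\item[(a)] every term $g_c$ is submodular;
\item[(b)] $h_c(a\vee y_c)\le h_c(a)$ for all $c\in\C$ and $a\in\Lab_c$;
\item[(c)] $y$ is a minimizer of $g$.
\end{itemize}
It is a \emph{strong certificate} if $y$ in (c) is the lowest minimizer.
\end{definition}

\begin{statement}[Kovtun]\label{st:kovtun}
If $(g,y)$ is a weak (resp.\ strong) certificate for $f$, then $y$ is a weak (resp.\ strong) autarky for $f$.
\end{statement}
\begin{proof}
Using (b), (a) and (c) in turn,
\begin{equation}\label{chain}
f(x)-f(x\vee y)\ \ge\ g(x)-g(x\vee y)\ \ge\ g(x\wedge y)-g(y)\ \ge\ 0.
\end{equation}
If $y$ is the lowest minimizer, the last inequality is strict unless $x\ge y$.
\end{proof}

Both methods work with sets $K_s\subset\Lab_s$ and $K_{st}=K_s\times K_t$. They choose an auxiliary energy $g$ with submodular terms such that $h=f-g$ satisfies\footnote{In~\cite{SH} the unary case of~\eqref{aux} is misprinted with $h_s(k)$ on the right, and the two operations in the definition of an LP-autarky are interchanged. We state both as they are used in the proofs of that paper, in agreement with~\cite{Sh14}.}
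\begin{equation}\label{aux}
h_c(a\vee k)\le h_c(a)\quad\text{for all }c\in\C,\ a\in\Lab_c,\ k\in K_c,
\end{equation}
and they return the lowest minimizer $y$ of $g$.

\paragraph{Algorithm 1 (sequential).} Begin with empty sets $K_s$. Choose $g$ as above and compute $y$. Stop if $y_s\in K_s$ for all $s$. Otherwise add each $y_s$ to $K_s$ and repeat.

\paragraph{Algorithm 2 (one vs all).} Order the labels so that $f_s(0)\le f_s(i)$ for all $i\neq L$. Take $K_s=\{0,L\}$ and $g_s=f_s$. Choose the terms $g_{st}(i,j)$ as above, with values that depend only on whether $i=L$ and whether $j=L$.

\medskip
In Algorithm 2, lowering to $0$ all labels other than $L$ does not increase $g$. So its lowest minimizer also satisfies $y_s\in K_s$ for all $s$. In both cases~\eqref{aux} therefore gives (b), and \emph{each algorithm ends with a strong certificate}.

\section{LP-autarkies}
The main result of Shekhovtsov and Hlav\'a\v{c}~\cite{SH} is that the autarkies found by these algorithms remain valid for relaxed labelings. They extend $\wedge$ and $\vee$ to the local polytope, prove a submodularity inequality for the extended operations, and then invoke the tightness of the relaxation for submodular energies (see~\cite{Werner}). Shekhovtsov~\cite[\S4.5]{Sh14} gave a shorter proof. It starts from tightness, reparametrizes $g$ by an optimal dual solution, and checks four cases on each edge using complementary slackness. Both texts write out the argument for the weak inequality only. The subject is treated further in~\cite{ShThesis,Sh16}; our comparison is with the proofs in~\cite{SH,Sh14}.

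We obtain the weak and the strict inequality together, by applying Statement~\ref{st:kovtun} on a larger graph.

\subsection{LP Relaxation}
A \emph{relaxed labeling} $\mu$ consists of a probability distribution $\mu_c$ on $\Lab_c$ for each $c\in\C$, such that $\mu_{st}$ has marginals $\mu_s$ and $\mu_t$. Relaxed labelings form the \emph{local polytope} $\Lambda$. Its constraints have integer coefficients, so its vertices are rational. The LP relaxation minimizes over $\Lambda$ the linear function
\begin{equation}
\ip{f}{\mu}=\sum_{c\in\C}\sum_{a\in\Lab_c}\mu_c(a)f_c(a).
\end{equation}

\subsection{LP-autarky}
For a labeling $y$, let $(\mu\veebar y)_c$ be the distribution of $a\vee y_c$ when $a$ has distribution $\mu_c$. The map $\mu\mapsto\mu\veebar y$ is linear. It sends $\Lambda$ into $\Lambda$, because $\vee$ acts on each coordinate separately.

\begin{definition}[\cite{SH}]
A labeling $y$ is a \emph{weak LP-autarky} for $f$ if
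\begin{equation}\label{lpautarky}
\ip{f}{\mu\veebar y}\le\ip{f}{\mu}\quad\text{for all }\mu\in\Lambda.
\end{equation}
It is a \emph{strong LP-autarky} if, in addition, the inequality is strict whenever $\mu\veebar y\ne\mu$.
\end{definition}

\subsection{From Autarkies to LP-autarkies}
The ingredients of the proof are known. Rational points of $\Lambda$ correspond to labelings of graph covers~\cite{VK,RT}, and Ruozzi~\cite{Ruozzi} compared a binary submodular model with its covers by sorting the labels of the copies. The symmetric instance on words used below is essentially the one with which Ene, Vondr\'ak and Wu~\cite[\S6]{EVW} turn integrality gaps into symmetry gaps. That a submodular function invariant under a group has an invariant minimizer is folklore; see e.g.~\cite[Lemma~7]{ENN}. What we add is the observation that, by this invariance, a certificate remains a certificate on the instance on words. None of these works is needed to check the proof.

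\begin{theorem}\label{main}
If $(g,y)$ is a weak (resp.\ strong) certificate for $f$, then $y$ is a weak (resp.\ strong) LP-autarky for $f$. In particular, Algorithms 1 and 2 return strong LP-autarkies.
\end{theorem}

\begin{proof}
Every $\mu\in\Lambda$ is a convex combination of vertices with positive weights, and if the linear map $\mu\mapsto\mu\veebar y$ moves $\mu$, it moves one of these vertices. So it suffices to treat a rational $\mu$. Let $N$ be a common denominator of its entries.

\smallskip
\emph{The lifted problem.}
Let $W_c$ be the set of words $w\in\Lab_c^N$ in which each letter $a\in\Lab_c$ occurs exactly $N\mu_c(a)$ times. By the marginal constraints, a word in $W_{st}$ is a pair $(u,v)$ of words $u\in W_s$ and $v\in W_t$. Make one copy of node $s$ for each $u\in W_s$. Make one copy of edge $st$ for each $(u,v)\in W_{st}$, joining copy $u$ of $s$ to copy $v$ of $t$. Give each copy of $c$ the term $f_c/|W_c|$. A labeling $X$ of this graph consists of maps $X_s\colon W_s\to\Lab_s$, and its energy is
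\begin{equation}\label{lift}
F(X)=\sum_{c\in\C}\frac1{|W_c|}\sum_{w\in W_c}f_c\big(X_c(w)\big),
\qquad X_{st}(u,v)=\big(X_s(u),X_t(v)\big).
\end{equation}
Define $G$ from $g$ in the same way. We identify a labeling $x$ of the original graph with the constant maps $X_s\equiv x_s$, so that $G(x)=g(x)$.

\smallskip
\emph{The pair $(G,y)$ is a weak (resp.\ strong) certificate for $F$.}
Conditions (a) and (b) concern single terms, so they are inherited. In particular $G$ has a lowest minimizer $Y$. A permutation $\pi$ of the $N$ positions maps each $W_c$ onto itself and sends $(u,v)$ to $(\pi u,\pi v)$. Hence the maps $u\mapsto Y_s(\pi u)$ also form a minimizer of $G$, and so
\[
Y_s(u)\le Y_s(\pi u)\quad\text{for all }s,\ u,\ \pi.
\]
Any two words of $W_s$ are permutations of each other, so every $Y_s$ is constant. Therefore
\[
g(Y)=G(Y)\le G(y)=g(y)\le g(Y).
\]
Thus $y$ minimizes $G$, which is (c), and $Y$ minimizes $g$. If $y$ is the lowest minimizer of $g$, then $y\le Y\le y$, so $y$ is also the lowest minimizer of $G$.

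\smallskip
\emph{The first letter.}
Label each word by its first letter: $X_s(u)=u_1$. Then $X_c(w)=w_1$ for edges as well as for nodes. The first letter of a uniformly random $w\in W_c$ has distribution $\mu_c$, so $X_c(w)$ and $(X\vee y)_c(w)$ have distributions $\mu_c$ and $(\mu\veebar y)_c$. Consequently
\[
F(X)=\ip{f}{\mu},\qquad F(X\vee y)=\ip{f}{\mu\veebar y},
\]
and $\mu\veebar y\ne\mu$ implies $X\vee y\ne X$. Statement~\ref{st:kovtun}, applied to $F$ at this $X$, is the required inequality.
\end{proof}

\subsection{Implications for Algorithms 1, 2}

\begin{corollary}[{\cite[Corollary~1]{SH}}]\label{cor}
Imposing the domain constraints found by Algorithms 1 and 2, for any orderings of the labels, does not change the set of optimal solutions of the LP relaxation.
\end{corollary}
\begin{proof}
The relaxation does not depend on the ordering. Let $\mu$ be optimal and let $y$ be the output of any run. Theorem~\ref{main} gives $\mu=\mu\veebar y$, so $\mu_s(i)=0$ for all $i<y_s$. The constraints thus shrink the feasible set while keeping all of its optimal points.
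\end{proof}

With two labels, strong persistency of the roof dual~\cite{HHS,BH} fixes $x_s=i$ whenever $\mu_s(i)=1$ in all optimal solutions $\mu$ of the relaxation. By Corollary~\ref{cor} this includes every assignment made by Algorithms 1 and 2, which is the domination result of~\cite{SH}.

\section{Expansion Move}
The second result of~\cite{SH} relates Algorithm 2 to the expansion move~\cite{BVZ}. There it is reduced to one extreme truncation rule and left to an inspection of cases. We treat all rules at once. This section is independent of Theorem~\ref{main}.

The expansion of a labeling $x$ to the label $L$ has the move energy $m(z)=f(x\vee Lz)$, where $z\in\{0,1\}^\V$. For an edge $st$ let
\[
\Delta=m_{st}(00)+m_{st}(11)-m_{st}(01)-m_{st}(10).
\]
On each edge with $\Delta>0$, a \emph{truncation}~\cite{Rother,SH} adds $-\beta\Delta$, $\alpha\Delta$, $(1-\alpha-\beta)\Delta$ and $0$ to the values at $00$, $01$, $10$ and $11$, respectively. The parameters may depend on the edge, and satisfy $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. On every edge the truncated energy $m'$ then satisfies
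\begin{equation}\label{trunc}
0\le\big[m'_{st}(b)-m'_{st}(00)\big]-\big[m_{st}(b)-m_{st}(00)\big]\le\max(\Delta,0),
\qquad b\in\{0,1\}^2.
\end{equation}
The algorithm moves according to a minimizer of $m'$. If $m'(z)<m'(0)$ for some $z$, the left inequality shows that this move strictly decreases $f$, so $x$ is not a fixed point.

\begin{statement}[\cite{SH}]
Let $y$ be the output of Algorithm 2. Under any truncation rule, every fixed point $x$ of the expansion move satisfies $x\ge y$.
\end{statement}
\begin{proof}
Fix an edge $st$ and put $r(b)=h_{st}(x_{st}\vee Lb)$ for $b\in\{0,1\}^2$. By~\eqref{aux}, $r$ is non-increasing. For $b\ne00$, submodularity of $g_{st}$ and monotonicity of $r$ give
\[
\Delta\le r(00)+r(11)-r(01)-r(10)\le r(00)-r(b),
\]
and the last expression is non-negative. Substituting into~\eqref{trunc} and using $f-h=g$, we get
\[
m'_{st}(b)-m'_{st}(00)\le g_{st}(x_{st}\vee Lb)-g_{st}(x_{st}),
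\]
which also holds for $b=00$. Write $y=Lz$, sum over the edges with $b=z_{st}$, and add the unary terms, for which $f_s=g_s$. This gives $m'(z)-m'(0)\le g(x\vee y)-g(x)$. By~\eqref{chain}, the right side is negative unless $x\ge y$.
\end{proof}

\section{Conclusion}
Two of the three conditions on a certificate are local, and the third survives lifting by symmetry. This is why Kovtun's methods cannot tighten the relaxation. Tightness for submodular energies, the input to the earlier proofs, appears here as a by-product: the first-letter labeling gives $\ip{g}{\mu}=G(X)\ge G(y)=g(y)$ at every vertex $\mu$ of $\Lambda$.

The proof of Theorem~\ref{main} does not use that the terms are pairwise or that the labels form chains. Let each $\Lab_s$ be a finite lattice, let $\C$ consist of the nodes and any further sets of nodes, and let $\Lambda$ require $\mu_c$ to have marginal $\mu_s$ for each $s\in c$. A word of $W_c$ is then a tuple of words from the sets $W_s$, $s\in c$, and Definition~\ref{def:cert}, Theorem~\ref{main} and the proof are otherwise unchanged. In this setting the by-product is the finite-valued case of the theorem of Thapper and \v{Z}ivn\'y~\cite{TZ} that the basic LP relaxation is tight for sums of submodular terms on arbitrary lattices.

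\end{document}
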